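# A Sharp Redundancy Threshold for Data-Aware Diagonal Frame Decompositions: Random Data and Polynomially Decaying Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-aware diagonal frame decomposition of a matrix of rank $R$ pairs a Parseval frame with $K$ elements, in which given data should be sparse, with a second frame, whose condition number should be at most $\kappa$. We determine when both goals can be met if the singular values decay like $i^{-a}$ and the data form a Haar random orthonormal basis. For fixed $\kappa$ and large $R$ there is a sharp threshold at the redundancy $K/R=1+\kappa^{-1/a}$. Above it, the infimum of the $\ell^1$ objective is $R$, the value of a perfectly sparse representation. Below it, with high probability, the infimum is of order $R^{3/2}$, so no decomposition beats the singular value decomposition by more than a constant factor. If $\kappa$ grows with $R$, our bounds match up to a factor of order $\sqrt{\log(e\kappa)}$. We also prove a lower bound for arbitrary singular values. Finally, for $a<1/2$, $K=2R$ and the same random data, the averaging rule for the quasi-singular values proposed by Ebner, Lorenz and Staudigl loses a factor of order $\sqrt R$ against another data-independent rule.

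## 1 Introduction

In this paper, we study how much sparsity a data-aware diagonal frame decomposition (DFD) can deliver. Ebner, Lorenz and Staudigl [7] compute, for a matrix $A$ and a data set $X$, frames $U,V$ and a positive diagonal matrix $D$ with $A^\top V=UD$ such that $U^\top X$ is sparse. They first ask for two tight frames and then allow $V$ to be merely well conditioned. By [7, Lemma 3.1], it suffices to treat $A=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_R)$ with $\sigma_1\ge\dots\ge\sigma_R>0$. The best possible outcome of any such computation is described by the following problem.

**Problem 1.** Given $\Sigma$, a data set $X$, an integer $K\ge R$ and $\kappa\ge1$, determine the infimum $\Phi(K,\kappa)$ of the entrywise norm $\|U^\top X\|_1$ over all $U,V\in\mathbb R^{R\times K}$ and $D=\operatorname{diag}(d_1,\dots,d_K)>0$ with the following properties:

1. **Tightness:** $UU^\top=\mathrm{Id}$.
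2. **Stability:** $\kappa^{-2}\,\mathrm{Id}\preceq VV^\top\preceq \mathrm{Id}$.
3. **Decomposition:** $\Sigma V=UD$.

We call such a triple a *$\kappa$-admissible DFD*. The columns $u_k$ of $U$ are its *atoms*, and the $d_k$ are its *quasi-singular values*. Since $V$ and $D$ can be rescaled together, the stability condition amounts to $\operatorname{cond}(V)\le\kappa$. The case $\kappa=1$ is the tight problem of [7].

We take $X=[x_1,\dots,x_R]$ to be an orthogonal matrix, so the data are $1$-sparse in an orthonormal basis. Then
$$R\le\Phi(K,\kappa)\le R^{3/2}.$$
The lower bound holds because the columns of $U^\top X$ are unit vectors. The upper bound comes from the singular value decomposition (SVD), which ignores the data. Our upper bounds hold for every orthogonal $X$, and our lower bounds hold for a Haar random $X$. Together they describe both the typical and the worst orthonormal data set.

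### 1.1 Applications

**Application 1: Choosing the redundancy.** The experiments in [7, Section 5.1] show that sparsity, the number $K$ and the condition number of $V$ compete with each other. The function $\Phi$ describes this trade-off independently of the algorithm. A lower bound on $\Phi$ therefore limits what better optimization can achieve.

**Application 2: Choosing the quasi-singular values.** The method of [7] fixes $D$ before optimizing over $U$, and the best choice of $D$ is left open. The tomography experiment there uses $K=2R$ and takes the $d_k^2$ to be running averages of the $\sigma_i^2$. Comparing the outcome with $\Phi$ measures the cost of this rule.

### 1.2 Main contributions

The answer is governed by the number
$$t=t(\kappa):=\#\{i:\sigma_i>\kappa\sigma_R\}.$$
Suppose that $i^a\sigma_i$ has a positive limit for some $a>0$. Let $X$ be Haar random and fix $\varepsilon\in(0,1)$. We prove that for large $R$, with probability at least $1-e^{-cR}$ and for all $\kappa$ with $t\ge1$,
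$$
\begin{aligned}
\Phi(K,\kappa)&=R &&\text{if } K\ge R+t,\\
cR\sqrt{\frac{t}{\log(eR/t)}}\ \le\ \Phi(K,\kappa)&\le 3R\sqrt t &&\text{if } K\le R+(1-\varepsilon)t.
\end{aligned}
$$
Here $c>0$ depends on $\varepsilon$ and on the sequence $(\sigma_i)$ (Theorem 5.2). For fixed $\kappa$, the optimal value thus drops from order $R^{3/2}$ to exactly $R$ at
$$K/R=1+\kappa^{-1/a}.$$
In this model tight DFDs need redundancy two. For the singular values of the two-dimensional Radon transform, the threshold is $1+\kappa^{-4}$.

The upper bounds come from a short explicit construction (Section 3). The main work lies in the lower bounds (Section 4). Their core is Theorem 4.2, which holds for arbitrary singular values and any number of atoms. It limits how far atoms that are compressible in a random basis can flatten the spectrum of $\Sigma^{-1}$.

The same theorem restricts $D$. In the model above with $\kappa$ fixed, an objective value $O(R)$ requires almost $t$ quasi-singular values of order at least $\sqrt R\,\sigma_R$, however large $K$ is. For $a<1/2$ and $K=2R$, the averaging rule of [7] therefore forces an objective of order $R^{3/2}$. A different data-independent $D$ admits a tight DFD with objective at most $2R$ (Corollary 5.5).

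### 1.3 Related work

DFDs generalize the wavelet–vaguelette decomposition [5] and were developed for regularization in [9, 6]. The classical examples use frames that match the structure of the operator. Our lower bounds concern bases in general position and do not apply to these examples. In [7], the Fan–Pall theorem is used to decide for which $D$ a tight DFD exists, and the convergence results concern stationary points. The optimal value is not estimated there, and we know of no earlier nontrivial lower bound for it. Sparse frames with prescribed spectrum and sparse dual frames are studied in [4, 12], where sparsity means the number of nonzero entries.

Problem 1 asks for a spectral approximation of $\Sigma^2$ by $\sum_kd_k^2u_ku_k^\top$, so the closest lower bounds come from the study of such sums. Counting parameters shows that a generic covariance matrix is not a diagonal matrix plus a matrix of low rank [13]. Bandeira, Mixon and Steinerberger [1] construct positive semidefinite matrices all of whose rank-one decompositions have large $\ell^1$ cost. Kelner, Koehler, Meka and Rohatgi [11] show that preconditioners of certain very ill-conditioned matrices must have dense columns, because an eigenspace contains only dense vectors. These results do not locate a sharp threshold for a spectrum without gaps.

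We use several known ideas. Restricted isometries and Gaussian widths were applied to sparse approximations of the semidefinite cone in [3] and [17], respectively. The matrix $UD^2U^\top$ in Section 3 is the usual deflation preconditioner; see, e.g., [8]. Lemma 4.1 is in the spirit of Wegner's estimate [19]. It is a finite-dimensional relative of the fact that free convolution does not increase the Kolmogorov distance [2].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are counted with multiplicity. The coordinate vectors are $e_1,\dots,e_R$, and $P_F$ is the orthogonal projection onto a subspace $F$. The matrix $U_J$ consists of the columns of $U$ with index in $J$. The letter $C$ denotes absolute constants.

### 2.1 Frames and compressible atoms

A vector $y\in\mathbb R^R$ is *$s$-compressible* if $\|X^\top y\|_1\le\sqrt s\,\|y\|$. For $s\ge1$, this means that $X^\top y$ is a multiple of an element of
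$$T_s:=\{z\in\mathbb R^R:\|z\|=1,\ \|z\|_1\le\sqrt s\}.$$
A Parseval frame satisfies $\|u_k\|\le1$ and $\|U\|_F^2=R$. If $J$ is the index set of its $s$-compressible atoms, then
$$\|U^\top X\|_1\ \ge\ \sqrt s\sum_{k\notin J}\|u_k\|\ \ge\ \sqrt s\,\|U_{J^c}\|_F^2. \tag{2.1}$$

### 2.2 Random orthogonal matrices

In all probabilistic statements, $X$ is Haar distributed on $SO(R)$. Using $O(R)$ would make no difference, because $\|U^\top X\|_1$ does not depend on the signs of the columns of $X$. The standard tools (A1)–(A4) that we cite are stated in Appendix A. The appendix also derives the following form of the restricted isometry property.

**Lemma 2.1.** *For $\delta\in(0,1/2]$ there is $b_1=b_1(\delta)>0$ with the following property. Let $F$ be a fixed subspace of dimension $\ell\le b_1R$, and let $1\le s\le b_1\ell/\log(eR/\ell)$. With probability at least $1-4e^{-\delta^2\ell/200}\ge3/4$, every $s$-compressible $y$ satisfies*
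$$(1-\delta)\sqrt{\ell/R}\,\|y\|\le\|P_Fy\|\le(1+\delta)\sqrt{\ell/R}\,\|y\|.$$

## 3 Constructing sparse decompositions

We give each of the $t$ largest singular values its own atom. If a spare atom is available, it receives a small norm and a large quasi-singular value, so it hardly affects the objective. Otherwise we rotate a data vector onto the singular vector.

**Proposition 3.1.** *For every $\Sigma$, every orthogonal $X$, every $\kappa\ge1$ and every integer $m\ge0$,*
$$\Phi(R+m,\kappa)\le R\Bigl(1+2\sqrt{(t-m)_+}\Bigr).$$

*Proof.* Since zero atoms can be appended, we may assume $m\le t$. There is a product $O$ of at most $t-m$ Householder reflections with $Ox_i=e_i$ for $m<i\le t$. The matrix $O-\mathrm{Id}$ has rank at most $t-m$, so $\|O-\mathrm{Id}\|_F\le2\sqrt{t-m}$.

Fix $\eta\in(0,1)$ and put
$$E=[e_1,\dots,e_m],\qquad M=(\mathrm{Id}-\eta^2EE^\top)^{1/2},\qquad U=[\,MOX,\ \eta E\,].$$
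Then $UU^\top=\mathrm{Id}$, and $u_i=e_i$ for $m<i\le t$. Let $d_i=\sigma_i$ for these $i$, let $d_i=\sigma_R$ for all other $i\le R$, and let
$$d_{R+i}^2=\sigma_R^2+\eta^{-2}(\sigma_i^2-\sigma_R^2),\qquad 1\le i\le m.$$
We obtain
$$UD^2U^\top=\sigma_R^2\,\mathrm{Id}+\sum_k(d_k^2-\sigma_R^2)u_ku_k^\top=\operatorname{diag}(\sigma_1^2,\dots,\sigma_t^2,\sigma_R^2,\dots,\sigma_R^2).$$
For $V=\Sigma^{-1}UD$, the matrix $VV^\top$ is therefore diagonal with entries in $[\kappa^{-2},1]$. Hence the DFD is $\kappa$-admissible.

We have $\|MO-\mathrm{Id}\|_F\le\eta\sqrt m+2\sqrt{t-m}$. Since $\|\cdot\|_1\le R\|\cdot\|_F$ on $\mathbb R^{R\times R}$,
$$\|U^\top X\|_1\le R+R\|MO-\mathrm{Id}\|_F+\eta m\sqrt R\le R\bigl(1+2\sqrt{t-m}+2\eta\sqrt m\bigr). \tag{3.1}$$
Let $\eta\to0$. ∎

In particular, $\Phi(K,\kappa)=R$ for $K\ge R+t$. This infimum need not be attained. Section 5.2 shows that the growth of $D$ as $\eta\to0$ cannot be avoided in general.

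## 4 Lower bounds

We measure the spread of the singular values by
$$\gamma_j=\gamma_j(\Sigma):=\max_{1\le i\le R-j}\frac{\sigma_{i+j}}{\sigma_i}\in(0,1],\qquad 0\le j<R.$$

### 4.1 Bounded condition numbers

We first consider atoms whose coordinates in the basis $X$ are chosen before $X$ is drawn.

**Lemma 4.1.** *Let $B\succeq0$ be fixed and let $H(X)=\Sigma^{-1}XBX^\top\Sigma^{-1}$. Then*
$$\mathbb E\,\lambda_{i+j}(H(X))\le\gamma_j^2\;\mathbb E\,\lambda_i(H(X))\qquad\text{for }1\le i\le R-j.$$

*Proof.* The matrix $H(X)$ has the same eigenvalues as $B^{1/2}X^\top\Sigma^{-2}XB^{1/2}$. Let $S\in SO(R)$ be a signed cyclic shift with $Se_k=\pm e_{k-j}$, indices being taken modulo $R$. For $k>j$ we have $\sigma_{k-j}^{-2}\le\gamma_j^2\sigma_k^{-2}$. Hence
$$S^\top\Sigma^{-2}S\preceq\gamma_j^2\Sigma^{-2}+L$$
for some $L\succeq0$ of rank at most $j$. Weyl's inequality gives $\lambda_{i+j}(H(SX))\le\gamma_j^2\lambda_i(H(X))$. The claim follows because $SX$ and $X$ have the same distribution. ∎

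The next theorem shows that compressible atoms do essentially no better, even if they are chosen after $X$ is drawn. Its constants do not depend on $\Sigma$ or on the number of atoms.

**Theorem 4.2.** *For $\varepsilon\in(0,1)$ there are $c>0$ and $R_0$ such that, for all $R\ge R_0$ and every $\Sigma$, the following holds with probability at least $1-e^{-cR}$. If $V$ is any matrix with $\|V\|\le1$ such that all columns of $\Sigma V$ are $cR$-compressible, then*
$$\lambda_i(VV^\top)\le\gamma_j^2+\varepsilon\qquad\text{whenever } j\ge0\text{ and } j+\varepsilon R\le i\le R.$$

*Proof.* Put $\delta=\varepsilon/4$, $\alpha=\min\{\delta,b_1(1/2)\}$, $\ell=\lfloor\alpha R\rfloor$ and $s=cR$. The constant $c$ will be chosen small in terms of $\varepsilon$. We take $R$ so large that $\ell\ge\alpha R/2$ and $s\ge1$.

The statement is invariant under rescaling of $\Sigma$, so we assume $\sigma_{R-\ell+1}=1$. Let $\bar\Sigma$ be the diagonal matrix with entries $\bar\sigma_i=\max\{\sigma_i,1\}$. If $i+j+\ell\le R$, then $\bar\sigma_{i+j+\ell}\le\sigma_{i+j}\le\gamma_j\bar\sigma_i$. Thus
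$$\gamma_{j+\ell}(\bar\Sigma)\le\gamma_j. \tag{4.1}$$
For $B\succeq0$ and $0\le p\le R-\ell$, define
$$H(X,B)=\bar\Sigma^{-1}XBX^\top\bar\Sigma^{-1},\qquad f_p(X,B)=\frac1\ell\sum_{i=p+1}^{p+\ell}\lambda_i(H(X,B)).$$
We have $\|\bar\Sigma^{-1}\|\le1$. By the Hoffman–Wielandt inequality, $f_p$ is therefore Lipschitz for the Frobenius norm, with constant $1/\sqrt\ell$ in $B$ and $2\|B\|/\sqrt\ell$ in $X$.

*Step 1: A trace bound.* Let $F$ be the span of the last $\ell$ coordinate vectors. For small $c$, Lemma 2.1 applies to $F$ and $s$ with accuracy $1/2$. On the resulting event, every $V$ as in the theorem satisfies
$$\frac{\ell}{4R}\|\Sigma V\|_F^2\le\|P_F\Sigma V\|_F^2\le\ell.$$
Hence $B:=X^\top\Sigma VV^\top\Sigma X$ has trace at most $4R$. It belongs to the deterministic set
$$\mathcal B:=4R\cdot\operatorname{conv}\bigl(\{0\}\cup\{zz^\top:z\in T_s\}\bigr).$$

*Step 2: A net.* By (A3), the Gaussian width of $\mathcal B$ is at most $8R\,w(T_s)$. By (A2) and (A4), $\mathcal B$ contains a $\delta\sqrt\ell$-net $\mathcal N$ for the Frobenius norm with
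$$\log|\mathcal N|\le\frac{CR^2s\log(eR/s)}{\delta^2\ell}\le\frac{2C\,c\log(e/c)}{\delta^2\alpha}\,R^2. \tag{4.2}$$
For $B\in\mathcal B$, let $\hat B$ be obtained by lowering all eigenvalues above $4R/\ell$ to $4R/\ell$. Then
$$0\preceq\hat B\preceq B,\qquad\|\hat B\|\le8/\alpha,\qquad\operatorname{rank}(B-\hat B)\le\ell.$$
The map $B\mapsto\hat B$ is the metric projection onto a convex set, so it does not increase Frobenius distances.

*Step 3: Concentration.* Fix $B_0\in\mathcal N$ and $p$. The function $f_p(\cdot,\hat B_0)$ has Lipschitz constant at most $16/(\alpha\sqrt\ell)$. By (A1), it deviates from its mean $\mu_p(B_0)$ by more than $\delta$ with probability at most $2e^{-c_1R^2}$. Here $c_1>0$ depends on $\varepsilon$ but not on $c$.

Choose $c$ so small that the right-hand side of (4.2) is at most $c_1R^2/2$. We take a union bound over $B_0$ and $p$. With probability at least $1-2Re^{-c_1R^2/2}$, every $B\in\mathcal B$ then has a net point $B_0$ with
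$$|f_p(X,\hat B)-\mu_p(B_0)|\le2\delta\qquad\text{for all }p. \tag{4.3}$$
For small $c$ and large $R$, this event and that of Step 1 hold together with probability at least $1-e^{-cR}$.

*Step 4: Conclusion.* Let $V$ and $B$ be as in Step 1, and let $j+4\ell\le R$. Since
$$H(X,\hat B)\preceq H(X,B)=\bar\Sigma^{-1}\Sigma VV^\top\Sigma\bar\Sigma^{-1}\preceq\mathrm{Id},$$
we have $f_0(X,\hat B)\le1$. Lemma 4.1 for $\bar\Sigma$, together with (4.1), gives $\mu_{j+\ell}(B_0)\le\gamma_j^2\mu_0(B_0)$. Using (4.3) twice, we get
$$\lambda_{j+2\ell}(H(X,\hat B))\le f_{j+\ell}(X,\hat B)\le\gamma_j^2(1+2\delta)+2\delta\le\gamma_j^2+\varepsilon.$$
As $\operatorname{rank}(B-\hat B)\le\ell$, the same bound holds for $\lambda_{j+3\ell}(H(X,B))$. The matrices $H(X,B)$ and $VV^\top$ have the same leading principal submatrix of order $R-\ell$. By Cauchy interlacing, the bound also holds for $\lambda_{j+4\ell}(VV^\top)$. This proves the theorem, because $4\ell\le\varepsilon R$. ∎

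A well-conditioned $V$ thus requires many incompressible atoms. To keep the objective small, these atoms must be short. This is possible only with both enough redundancy and large quasi-singular values.

**Corollary 4.3.** *On the event of Theorem 4.2, let $(U,V,D)$ be a $\kappa$-admissible DFD with $K$ atoms. Suppose that an integer $j\ge0$ satisfies*
$$\gamma_j^2+2\varepsilon\le\kappa^{-2}\qquad\text{and}\qquad q:=R-j-2\varepsilon R\ge0.$$

*(i) If $K\le R+q$, then $\|U^\top X\|_1\ge\varepsilon\sqrt c\,R^{3/2}$.*

*(ii) If $\Gamma>0$ and at most $q$ of the $d_k$ exceed $\Gamma\sigma_R$, then $\|U^\top X\|_1\ge\varepsilon^2\sqrt c\,R^{3/2}/\Gamma$, whatever $K$ is.*

*Proof.* Let $J$ index the $cR$-compressible atoms. Apply Theorem 4.2 to $V_J$ with $i=\lceil j+\varepsilon R\rceil$. It yields a subspace $F$ of dimension $R-i+1\ge q+\varepsilon R$ on which $\|V_J^\top x\|^2\le(\kappa^{-2}-\varepsilon)\|x\|^2$. By stability,
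$$\|V_{J^c}^\top x\|^2\ge\varepsilon\|x\|^2\qquad\text{for all }x\in F. \tag{4.4}$$

(i) By (4.4) we have $|J^c|\ge q+\varepsilon R$, so $|J|\le R-\varepsilon R$. Hence $\|U_{J^c}\|_F^2\ge R-|J|\ge\varepsilon R$, and (2.1) gives the claim.

(ii) Choose a subspace of $F$ of dimension at least $\varepsilon R$ that is orthogonal to all $v_k$ with $d_k>\Gamma\sigma_R$. Let $I=\{k\notin J:d_k\le\Gamma\sigma_R\}$. Summing (4.4) over an orthonormal basis of this subspace gives
$$\sum_{k\in I}\|v_k\|\ge\sum_{k\in I}\|v_k\|^2\ge\varepsilon^2R.$$
For $k\in I$ we have $\|u_k\|=\|\Sigma v_k\|/d_k\ge\|v_k\|/\Gamma$. Again (2.1) gives the claim. ∎

**Remark 4.1.** Corollary 4.3(i) nearly meets Proposition 3.1 in two general situations.

- *Tight DFDs.* Suppose that $\gamma_j^2\le1-2\varepsilon$ for some $j\le\delta R$. Then $\Phi(K,1)$ has order $R^{3/2}$ for $R\le K\le(2-\delta-2\varepsilon)R$, while $\Phi(2R-1,1)=R$.
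- *Log-convex singular values.* If $\sigma_{i+1}/\sigma_i$ is nondecreasing, then $\gamma_{R-p}=\sigma_R/\sigma_p$. For $\kappa^{-2}\le(\sigma_R/\sigma_p)^2$, an excess of $p$ atoms gives $\Phi=R$. For $\kappa^{-2}\ge(\sigma_R/\sigma_p)^2+2\varepsilon$, an excess of at most $p-2\varepsilon R$ atoms leaves $\Phi$ of order $R^{3/2}$.

### 4.2 Large condition numbers

Corollary 4.3 loses $2\varepsilon R$ atoms, so it is uninformative when $t\ll R$. In that regime we use the tightness of $U$ more strongly. We need a version of Lemma 2.1 in which the subspace may depend on $X$.

**Lemma 4.4.** *For $\delta\in(0,1/2]$ there are $b_2=b_2(\delta)\in(0,1/8]$ and $R_0$ with the following property. Let $R\ge R_0$, let $E$ be a fixed subspace, and suppose that*
$$1\le\ell\le\dim E\le b_2R,\qquad 1\le s\le b_2\ell/\log(eR/\ell).$$
*With probability at least $1-e^{-b_2R}$, every $\ell$-dimensional subspace $F\subset E$ and every matrix $Y$ with $s$-compressible columns satisfy*
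$$\Bigl|\,\|P_FY\|_F-\sqrt{\ell/R}\,\|Y\|_F\Bigr|\le\delta\sqrt\ell\,\|Y\|. \tag{4.5}$$

*Proof.* Let $\mathcal Z$ be the set of $R\times\ell$ matrices with orthonormal columns in $E$. For $Z\in\mathcal Z$, define
$$g_Z(X)=\sup_N\Bigl|\,\|Z^\top XN\|_F-\sqrt{\ell/R}\,\|N\|_F\Bigr|.$$
The supremum is over all matrices $N$ with $\|N\|\le1$ whose columns are multiples of elements of $T_s$. The function $g_Z(X)$ is $1$-Lipschitz in $X$ and in $Z$ for the Frobenius norm. Put $r=\delta\sqrt\ell/4$. We must show that $g_Z(X)\le4r$ for all $Z\in\mathcal Z$.

Fix $Z$ and take $b_2\le b_1(\delta/4)$. Since $\|N\|_F\le\sqrt R$, Lemma 2.1 gives $g_Z\le r$ with probability at least $3/4$. By (A1),
$$\mathbb P\bigl(|g_Z-\mathbb Eg_Z|>r\bigr)\le2e^{-(R-2)\delta^2\ell/384}.$$
For large $R$ this is less than $1/2$, which forces $\mathbb Eg_Z\le2r$. The same quantity then bounds $\mathbb P(g_Z>3r)$.

The set $\mathcal Z$ lies in a ball of radius $\sqrt\ell$ in a space of dimension $\ell\dim E$. It therefore contains an $r$-net with at most $(1+8/\delta)^{b_2\ell R}$ points. For small $b_2$, a union bound over this net completes the proof. ∎

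In the next theorem, $b_0:=b_2(1/4)$ is an absolute constant.

**Theorem 4.5.** *For $\Gamma\ge1$ and $\zeta\in(0,1]$ there are $\beta,c>0$ and $R_0$ with the following property. Let $R\ge R_0$ and $\sigma_{\lfloor b_0R\rfloor}\le\Gamma\sigma_R$. With probability at least $1-e^{-cR}$,*
$$\Phi(R+m,\kappa)\ge cR\sqrt{\frac{\ell}{\log(eR/\ell)}}$$
*for all $\kappa\ge1$ and all integers $m\ge0$, $\ell\ge1$ such that*
$$m+2\ell\le\beta R\qquad\text{and}\qquad\sigma_{m+2\ell}\ge(1+\zeta)\,\kappa\,\sigma_{R-\ell+1}. \tag{4.6}$$

*Proof.* Normalize $\sigma_R=1$, and put
$$L=8\Gamma,\qquad\delta=\Bigl(\frac{\zeta}{5L}\Bigr)^2,\qquad\beta=\tfrac12\min\{b_0,b_2(\delta)\},\qquad s=\frac{\beta\ell}{\log(eR/\ell)}.$$
Let $E_1$ be the span of the first $\lfloor b_0R\rfloor$ coordinate vectors. Let $E_2$ be the span of the first $\lfloor\beta R\rfloor$ and the last $\lfloor\beta R\rfloor$ coordinate vectors. We apply Lemma 4.4 to $E_1$ with accuracy $1/4$ and to $E_2$ with accuracy $\delta$, for every $\ell\le\beta R/2$ with $s\ge1$. For small $c$ and large $R$, all these events hold with probability at least $1-e^{-cR}$.

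We claim that every $\kappa$-admissible DFD with $R+m$ atoms satisfies $\|U^\top X\|_1\ge\delta R\sqrt s$. This is trivial for $s<1$. Suppose that $s\ge1$ and that the claim fails. Let $J$ index the $s$-compressible atoms, and let $I=\{k:d_k>L\}$. By (2.1), $\|U_{J^c}\|_F^2\le\delta R$.

*Step 1: We have $|I|<m+\ell$.* From $U_I=\Sigma V_I\operatorname{diag}(d_k^{-1})_{k\in I}$ we obtain
$$\|P_{E_1^\perp}U_I\|\le\Gamma/L=1/8. \tag{4.7}$$
Hence $\|U_I\|_F^2\le\dim E_1+R/64\le9R/64$, and so $\|U_{J\setminus I}\|_F^2>R/4$. By (4.5), every $\ell$-dimensional $F\subset E_1$ satisfies
$$\|P_FU_{J\setminus I}\|_F>\sqrt\ell/4. \tag{4.8}$$

Suppose that $|I|\ge m+\ell$. Then at most $R-\ell$ atoms have an index outside $I$, so some $\ell$-dimensional subspace $F_0$ is orthogonal to all of them. Let $x\in F_0$ and $y=P_{E_1}x$. Tightness gives $x=U_IU_I^\top x$, so $\|x-y\|\le\|x\|/8$ by (4.7). Consequently, $\|y\|\ge\|x\|/2$ and
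$$\|U_{J\setminus I}^\top y\|=\|U_{J\setminus I}^\top(y-x)\|\le\|y\|/4.$$
Thus $F=P_{E_1}F_0$ has dimension $\ell$ and violates (4.8).

*Step 2: The remaining atoms violate stability.* By Step 1, there is an $\ell$-dimensional subspace $F\subset\operatorname{span}(e_1,\dots,e_{m+2\ell})\subset E_2$ that is orthogonal to all $u_k$ with $k\in I$. By (4.5),
$$\|P_FU_J\|_F\ge(\sqrt{1-\delta}-\delta)\sqrt\ell\ge(1-2\delta)\sqrt\ell.$$
Tightness gives $\|P_FU\|_F^2=\ell$, and hence $\|P_FU_{J^c}\|_F\le2\sqrt{\delta\ell}$.

Let $Y=(UD)_{J\setminus I}$, so that $\|Y\|\le L$. Let $F'\subset E_2$ be the span of the last $\ell$ coordinate vectors. We have
$$\|P_{F'}Y\|_F\le\|P_{F'}\Sigma V\|_F\le\sigma_{R-\ell+1}\sqrt\ell.$$
Applying (4.5) to both $F$ and $F'$ gives $\|P_FY\|_F\le(\sigma_{R-\ell+1}+2\delta L)\sqrt\ell$. Together with stability, these bounds yield
$$\kappa^{-1}\sigma_{m+2\ell}\sqrt\ell\le\|P_F\Sigma V\|_F\le\|P_FY\|_F+L\|P_FU_{J^c}\|_F\le\bigl(\sigma_{R-\ell+1}+4L\sqrt\delta\bigr)\sqrt\ell.$$
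Since $4L\sqrt\delta<\zeta$ and $\sigma_{R-\ell+1}\ge1$, this contradicts (4.6). ∎

## 5 The threshold and its applications

Throughout this section, we make the following assumption.

**Assumption 1.** The sequence $(\sigma_i)_{i\ge1}$ is positive and nonincreasing, and $i^a\sigma_i$ converges to a positive limit for some $a>0$. The matrix $\Sigma$ consists of its first $R$ terms.

Constants may now depend on this sequence. Whenever $t\ge1$, the inequalities $\sigma_t>\kappa\sigma_R\ge\sigma_{t+1}$ show that $t$ has order $R\kappa^{-1/a}$. In particular, $\log(eR/t)$ has order $\log(e\kappa)$. For fixed $\kappa\ge1$ we have $t/R\to\kappa^{-1/a}$.

### 5.1 Polynomially decaying singular values

We first check the hypotheses of Corollary 4.3.

**Lemma 5.1.** *For $\varepsilon,\beta\in(0,1)$ there is $\varepsilon'\in(0,1)$ such that, for large $R$ and every $\kappa\ge1$ with $t\ge\beta R$, some integer $j\ge0$ satisfies*
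$$\gamma_j^2+2\varepsilon'\le\kappa^{-2}\qquad\text{and}\qquad R-j-2\varepsilon'R\ge(1-\varepsilon)t.$$

*Proof.* Let $p=\lfloor(1-\varepsilon/2)t\rfloor$ and $j=R-p\ge\varepsilon R/2$. All terms $o(1)$ below are uniform in $\kappa$. For $\sqrt R\le i\le p$,
$$\frac{\sigma_{i+j}}{\sigma_i}=\Bigl(\frac{i}{i+j}\Bigr)^a+o(1)\le(p/R)^a+o(1).$$
For $i<\sqrt R$, this ratio is at most $\sigma_j/\sigma_{\lceil\sqrt R\rceil}=o(1)$. Hence $\gamma_j\le(p/R)^a+o(1)$.

On the other hand, $\kappa^{-1}>\sigma_R/\sigma_t=(t/R)^a+o(1)$. It follows that
$$\kappa^{-2}-\gamma_j^2\ge\beta^{2a}\bigl(1-(1-\varepsilon/2)^{2a}\bigr)-o(1).$$
Moreover, $R-j-(1-\varepsilon)t\ge\varepsilon\beta R/2-1$. Any sufficiently small $\varepsilon'$ works. ∎

**Theorem 5.2.** *Suppose that Assumption 1 holds, and let $\varepsilon\in(0,1)$. There are $c>0$ and $R_0$ such that the following holds for $R\ge R_0$.*

*(i) For every orthogonal $X$ and every $\kappa\ge1$, we have $\Phi(K,\kappa)=R$ if $K\ge R+t$, and $\Phi(K,\kappa)\le3R\sqrt t$ if $R\le K<R+t$.*

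*(ii) For Haar random $X$, with probability at least $1-e^{-cR}$,*
$$\Phi(K,\kappa)\ge cR\sqrt{\frac{t}{\log(eR/t)}}$$
*for all $\kappa\ge1$ with $t\ge1$ and all $K$ with $R\le K\le R+(1-\varepsilon)t$.*

*Proof.* Part (i) follows from Proposition 3.1.

For (ii), choose $\zeta\in(0,1]$ with $(1+\zeta)^2<(1-\varepsilon/2)^{-a}$, and let $\Gamma=2b_0^{-a}$. For large $R$ we have $\sigma_{\lfloor b_0R\rfloor}\le\Gamma\sigma_R$. Take $\beta$ from Theorem 4.5, and decrease it so that $(1-\beta)^{-a}<1+\zeta$. For large $R$, this ensures that
$$\sigma_{R-\ell+1}\le(1+\zeta)\sigma_R\qquad\text{for all }1\le\ell\le\beta R.$$
Finally, choose $t_0\ge4/\varepsilon$ such that $\sigma_{\lfloor(1-\varepsilon/2)n\rfloor}\ge(1+\zeta)^2\sigma_n$ for all $n\ge t_0$. We distinguish three cases.

If $t<t_0$, the claim follows from $\Phi\ge R$.

If $t_0\le t\le\beta R$, put $m=K-R$ and $\ell=\lfloor\varepsilon t/4\rfloor\ge\varepsilon t/8$. Then $m+2\ell\le(1-\varepsilon/2)t$, and
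$$\sigma_{m+2\ell}\ge(1+\zeta)^2\sigma_t>(1+\zeta)^2\kappa\sigma_R\ge(1+\zeta)\kappa\sigma_{R-\ell+1}.$$
Thus (4.6) holds, and Theorem 4.5 gives the claim.

If $t>\beta R$, we use Lemma 5.1 and apply Corollary 4.3(i) with $\varepsilon'$ in place of $\varepsilon$. This bounds $\Phi$ from below by a constant multiple of $R^{3/2}$.

We have used one event from Theorem 4.5 and one from Theorem 4.2. Neither depends on $K$ or $\kappa$, so the probability bound holds after decreasing $c$. ∎

**Corollary 5.3.** *Under Assumption 1, fix $\kappa\ge1$ and let $K\ge R$ satisfy $K/R\to\rho$ as $R\to\infty$.*

*(i) If $\rho>1+\kappa^{-1/a}$, then $\Phi(K,\kappa)=R$ for large $R$ and every orthogonal $X$.*

*(ii) If $\rho<1+\kappa^{-1/a}$, there is $c>0$ such that, for large $R$ and Haar random $X$, we have $\Phi(K,\kappa)\ge cR^{3/2}$ with probability at least $1-e^{-cR}$.*

*Proof.* Use $t/R\to\kappa^{-1/a}$ in Theorem 5.2. ∎

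**Example 5.1.** Consider the Radon transform on the unit disc, with the standard weight on the data space. Its singular values are proportional to $(n+1)^{-1/2}$ with multiplicity $n+1$, for $n\ge0$ [15, Chapter IV]. Its truncations to the first $R$ singular vectors therefore satisfy Assumption 1 with $a=1/4$. The critical redundancy for random data is $1+\kappa^{-4}$. It equals $2$ for tight DFDs, but only $17/16$ for $\kappa=2$.

**Remark 5.1.** The obstruction is not specific to the $\ell^1$ objective. Suppose that $K\le2R$ and $\|U^\top X\|_1\ge cR^{3/2}$. By the Cauchy–Schwarz inequality, any set of at most $c^2R^2/4$ entries of $U^\top X$ has $\ell^1$ norm at most $cR^{3/2}/2$. The other entries then have squared sum at least $c^2R/8$, out of a total of $R$. Below the threshold, keeping $o(R)$ coefficients per data vector thus loses a fixed fraction of the energy, whichever objective was used to compute the DFD.

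### 5.2 Predetermined quasi-singular values

Redundancy above the threshold helps only if $D$ has many large entries.

**Corollary 5.4.** *Under Assumption 1, fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for large $R$ and Haar random $X$, the following holds with probability at least $1-e^{-cR}$. For every $\Gamma>0$, every $\kappa$-admissible DFD with at most $(1-\varepsilon)t$ quasi-singular values above $\Gamma\sigma_R$ satisfies*
$$\|U^\top X\|_1\ge cR^{3/2}/\Gamma,$$
*regardless of its number of atoms.*

*Proof.* Combine Lemma 5.1 for $\beta=\kappa^{-1/a}/2$ with Corollary 4.3(ii). ∎

The dependence on $\Gamma$ is optimal. For $m=t$, the construction in Proposition 3.1 has $d_k=\sigma_R$ for $k\le R$ and $d_{R+i}\le\sigma_i/\eta$. It satisfies the hypothesis of Corollary 5.4 with $\eta=\Gamma_0/\Gamma$ for a suitable constant $\Gamma_0$. By (3.1), its objective is $O(R^{3/2}/\Gamma)$ for $\Gamma_0<\Gamma\le\sqrt R$.

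For $K=2R$, the averaging rule at the end of [7, Section 3.3] reads
$$d_i^2=\frac1i\sum_{n=1}^i\sigma_n^2,\qquad d_{R+i}^2=\frac1{R-i+1}\sum_{n=i}^R\sigma_n^2,\qquad1\le i\le R. \tag{5.1}$$
We compare it with the rule
$$d_i=\sigma_R,\qquad d_{R+i}^2=\sigma_R^2+R(\sigma_i^2-\sigma_R^2),\qquad1\le i\le R, \tag{5.2}$$
which is also independent of the data.

**Corollary 5.5.** *Suppose that Assumption 1 holds with $a<1/2$. Let $K=2R$ and fix $\kappa\ge1$.*

*(i) Let $D$ be given by (5.1). There is $c>0$ such that, for large $R$ and Haar random $X$, with probability at least $1-e^{-cR}$, every Parseval frame $U$ with $\operatorname{cond}(\Sigma^{-1}UD)\le\kappa$ satisfies $\|U^\top X\|_1\ge cR^{3/2}$.*

*(ii) Let $D$ be given by (5.2). For every orthogonal $X$ there is a $1$-admissible DFD $(U,V,D)$ with $\|U^\top X\|_1\le2R$.*

*Proof.* (i) Put $V=\Sigma^{-1}UD$. All $d_k$ are at least $\sigma_R$, so $VV^\top\succeq\sigma_R^2\Sigma^{-2}$ and $\|V\|\ge1$. Dividing $V$ and $D$ by $\|V\|$ gives a $\kappa$-admissible DFD and does not increase any $d_k$.

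The sequence (5.1) is nonincreasing. Since $a<1/2$, the average $i^{-1}\sum_{n\le i}\sigma_n^2$ is asymptotic to $\sigma_i^2/(1-2a)$. As $t/R\to\kappa^{-1/a}$, we get $d_{\lfloor t/2\rfloor}\le\Gamma\sigma_R$ with $\Gamma$ independent of $R$. Apply Corollary 5.4 with $\varepsilon=1/2$.

(ii) Take $U=[\sqrt{1-1/R}\,X,\ R^{-1/2}\,\mathrm{Id}]$. Then $UU^\top=\mathrm{Id}$ and $UD^2U^\top=\Sigma^2$. Moreover, $\|U^\top X\|_1\le R+R^{-1/2}\|X\|_1\le2R$. ∎

## 6 Conclusion

For polynomially decaying singular values and a random orthonormal data set, a data-aware DFD needs about one spare atom for each singular value above $\kappa\sigma_R$. With that many, perfect sparsity can be approached. With a fixed fraction fewer and $\kappa$ fixed, no algorithm gains more than a constant factor over the SVD. The spare atoms must also carry large quasi-singular values, which the averaging rule does not provide when $a<1/2$.

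Our results have three limitations. When $\kappa$ grows with $R$, a factor of order $\sqrt{\log(e\kappa)}$ remains between the bounds. For general singular values, Corollary 4.3 and Proposition 3.1 need not meet. Finally, we bound the sparsity objective only, and make no claim about reconstruction errors on structured data such as medical images.

## Appendix A. Tools from high-dimensional probability

The Gaussian width of a bounded subset $T$ of a Euclidean space is $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$, where $g$ is a standard Gaussian vector.

**(A1) Concentration** [14, Theorem 5.17]. If $f:SO(R)\to\mathbb R$ is $L$-Lipschitz for the Frobenius norm, then for $u>0$,
$$\mathbb P(|f(X)-\mathbb Ef(X)|\ge u)\le2e^{-(R-2)u^2/(24L^2)}.$$

**(A2) Width of compressible vectors** [16]. For $1\le s\le R$, we have $w(T_s)^2\le Cs\log(eR/s)$.

**(A3) Inequalities of Gordon and Chevet** [10], [18, Section 8.7]. Let $T$ be a subset of the unit sphere of $\mathbb R^n$, and let $G\in\mathbb R^{\ell\times n}$ have independent standard Gaussian entries. Then for $u>0$,
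$$\mathbb P\Bigl(\sup_{z\in T}\bigl|\|Gz\|-\sqrt\ell\bigr|>w(T)+1+u\Bigr)\le2e^{-u^2/2}.$$
If $\ell=n$, then $\mathbb E\sup_{z,z'\in T}\langle z,Gz'\rangle\le2w(T)$.

**(A4) Sudakov's inequality** [18, Section 7.4]. For $r>0$, a bounded set $T$ contains an $r$-net with at most $\exp(Cw(T)^2/r^2)$ points.

*Proof of Lemma 2.1.* Let the columns of $Z$ be an orthonormal basis of $F$, and take $b_1<1$. Then $Z^\top X$ has the distribution of $(GG^\top)^{-1/2}G$, where $G\in\mathbb R^{\ell\times R}$ is standard Gaussian.

The function $s\mapsto s\log(eR/s)$ is increasing on $(0,R]$. The hypotheses therefore give
$$\ell\ge1/b_1\qquad\text{and}\qquad s\log(eR/s)\le b_1\bigl(2+\log(1/b_1)\bigr)\ell.$$
Put $u=\delta\sqrt\ell/10$. For small $b_1$, we obtain $w(T_s)+1\le u$ from (A2). We also have $3\sqrt\ell\le\delta\sqrt R/4$ and $4e^{-u^2/2}\le1/4$.

Apply (A3) to $G$ on $T_s$, and to $G^\top$ on the unit sphere of $\mathbb R^\ell$. With probability at least $1-4e^{-u^2/2}$, the following two statements hold. For all $z\in T_s$, the norm $\|Gz\|$ is within $\delta\sqrt\ell/4$ of $\sqrt\ell$. All singular values of $G$ are within $\delta\sqrt R/4$ of $\sqrt R$. Hence
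$$\frac{1-\delta/4}{1+\delta/4}\sqrt{\frac\ell R}\le\|(GG^\top)^{-1/2}Gz\|\le\frac{1+\delta/4}{1-\delta/4}\sqrt{\frac\ell R}\qquad\text{for all }z\in T_s,$$
which implies the claim. ∎

## References

[1] A. S. Bandeira, D. G. Mixon, S. Steinerberger. A lower bound for the Balan–Jiang matrix problem. arXiv:2405.06154.

[2] H. Bercovici, D. Voiculescu. Free convolution of measures with unbounded support. *Indiana Univ. Math. J.* 42 (1993).

[3] G. Blekherman, S. S. Dey, M. Molinaro, S. Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988.

[4] P. G. Casazza, A. Heinecke, F. Krahmer, G. Kutyniok. Optimally sparse frames. arXiv:1009.3663.

[5] D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.* 2 (1995).

[6] A. Ebner, J. Frikel, D. Lorenz, J. Schwab, M. Haltmeier. Regularization of inverse problems by filtered diagonal frame decomposition. *Appl. Comput. Harmon. Anal.* 62 (2023).

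[7] A. Ebner, D. Lorenz, M. Staudigl. Computing data-aware diagonal frame decompositions. arXiv:2610.35691.

[8] Z. Frangella, J. A. Tropp, M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.* 44 (2023).

[9] J. Frikel, M. Haltmeier. Sparse regularization of inverse problems by operator-adapted frame thresholding. arXiv:1909.09364.

[10] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, Springer, 1988.

[11] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

[12] F. Krahmer, G. Kutyniok, J. Lemvig. Sparsity and spectral properties of dual frames. arXiv:1204.5062.

[13] W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2 (1937).

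[14] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[15] F. Natterer. *The Mathematics of Computerized Tomography.* SIAM, 2001.

[16] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59 (2013).

[17] D. Song, P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.

[18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[19] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44 (1981).
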